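# A Short Proof of the Iteration Complexity of Block Coordinate Gradient Descent for Regularized Convex Separable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yun, Tseng, and Toh bounded the number of iterations that the block coordinate gradient descent (BCGD) method, with a Gauss-Seidel rule and Armijo stepsizes, needs to minimize the sum of a smooth convex function and a block-separable convex function. We give a short, self-contained proof under their assumptions: a bounded initial level set, a Lipschitz gradient near that set, and uniform bounds on the scalings and initial stepsizes. The proof compares each block step with a piece of one fixed displacement and then evaluates one integral. It uses no subgradients, auxiliary directions, or case analysis. Their printed bound needs two corrections, a square on the Lipschitz constants and an additive logarithmic term, and we show by examples that both are necessary. The same comparison gives global convergence and, under a local error bound, linear convergence. For covariance selection with their parameter choices, bounded data, and fixed eigenvalue bounds on the level set, it gives their $O(n^3/\epsilon)$ iteration bound.

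**Key words.** Block coordinate gradient descent, complexity, convex optimization, covariance selection, Armijo rule, linear convergence

## 1 Introduction

Covariance selection estimates a sparse inverse covariance matrix from a sample covariance matrix $S\succeq0$. Let $V$ be a symmetric set of off-diagonal positions known to be zero, and let $\rho_{ij}=\rho_{ji}>0$ be weights. The problem and its dual are

$$\min_{X\succ0}\Big\{-\ln\det X+\langle S,X\rangle+\sum_{(i,j)\notin V}\rho_{ij}|X_{ij}|\ \Big|\ X_{ij}=0\ \ \forall (i,j)\in V\Big\},\tag{1}$$

$$\min_{X\succ0}\big\{-\ln\det X\ \big|\ |X_{ij}-S_{ij}|\le\rho_{ij}\ \ \forall(i,j)\notin V\big\}.\tag{2}$$

D'Aspremont, Banerjee, and El Ghaoui [4] and Friedman, Hastie, and Tibshirani [5] solved the case $V=\emptyset$ by updating one row and column at a time. Yun, Tseng, and Toh [18] treated both problems as instances of

$$\min_X\ F(X):=f(X)+P(X).\tag{3}$$

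Here $f$ is convex and continuously differentiable on its open domain, $P$ is proper, convex, lower semicontinuous (lsc), and block-separable, and $\operatorname{dom}F\neq\emptyset$. They applied the BCGD method of Tseng and Yun [15] to (3). Their main result [18, Theorem 4.1] is an explicit $O(1/\epsilon)$ bound on the number of cycles. Its proof introduces an auxiliary direction that moves all coordinates, applies Fermat's rule to that direction, and splits the resulting recursion into two cases.

Cyclic methods have since been analyzed many times. Beck and Tetruashvili [2] treated smooth objectives. Yun [17], Hua and Yamashita [7], Sun and Hong [13], and Li et al. [10] refined the bounds, and Sun and Ye [14] gave lower bounds. The shortest analysis that we know is that of Hong, Wang, Razaviyayn, and Luo [6]; see also [1, Chapter 11] and [11]. It combines a descent estimate, an estimate of the remaining gap from subgradient optimality conditions, and an induction on a quadratic recursion. It assumes full steps on majorizing models, so it does not cover Armijo steps. Lee and Yun [9] recently combined Armijo steps with a residual estimate for a smooth problem with linear and bound constraints. Closest in spirit to our argument is that of Cheung and Cole [3], who compare full cyclic steps with the model decrease of a proximal gradient step, using a gradient perturbation lemma and amortization. We have not consulted the proofs in [7, 17].

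In this paper, we derive the complexity bound from one observation. If a cycle starts at $X$ and lowers $F$ by $\delta$, then

$$F(X)-F(Z)\le \tfrac12C_1\delta+\bar\lambda\|Z-X\|^2\qquad\forall Z,$$

with constants defined in Section 2. In words, a cycle gains a fixed fraction of what an exact proximal point step would gain. To prove this, we cut $Z-X$ into blocks and use each piece as a competitor in the corresponding subproblem. Taking $Z$ on the segment to a minimizer then shows that each cycle uses up at least one unit of the integral of $C_1/u+C_2^2/u^2$ over the range of the gap $u$. Thus the optimality conditions in [6, 18] are replaced by a comparison of two values, and the induction or case analysis by a sum of integrals.

Several ingredients are known. Lemma 2.1 is essentially from [15], and we reprove it. Testing on the segment to a minimizer is a device of Nesterov [12] and of Tseng and Yun [16]; see also Lee and Wright [8]. The idea of charging the change in the gradient to the descent within the cycle is already in [18], and comparing a recursion with an integral is standard. Our contribution is the direct comparison in Lemma 2.2 and the short proof that results.

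Theorem 4.1 below drops a hypothesis of [18] on the trial points, allows overlapping blocks, and has smaller constants than the corrected statement of [18]. Remarks 1 and 2 give the precise comparison and show that the printed statement is false without the corrections.

Section 2 describes the method and proves two lemmas. Section 3 deduces global and linear convergence, and Section 4 deduces the complexity bound. **The proof of the main theorem consists of Lemmas 2.1 and 2.2 and the first paragraph of the proof of Theorem 4.1.** Section 5 treats covariance selection, and Section 6 concludes. Our theorems carry the same numbers as their counterparts in [18].

In our notation, the variable ranges over $\Re^{m\times n}$, or over the symmetric matrices $\mathcal S^n$, in which case all index sets are symmetric. We use the trace inner product and the Frobenius norm. The set of all index pairs is $\mathcal N$, and $\Pi_{\mathcal J}$ sets the entries outside $\mathcal J$ to zero. The set of minimizers of $F$ is $\bar{\mathcal X}$; by convexity, it is also the set of stationary points. We read $c/0$ as $\infty$ for $c>0$.

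## 2 Block Coordinate Gradient Descent Method

In this section, we recall the method and estimate its progress over one iteration and over one cycle. At an iterate $X^k$, write $G^k:=\nabla f(X^k)$ and

$$\ell^k(Y):=\langle G^k,Y\rangle+P(X^k+Y)-P(X^k).$$

The function $\ell^k$ is convex with $\ell^k(0)=0$. Since $f$ is convex,

$$\ell^k(Y)\le F(X^k+Y)-F(X^k).\tag{4}$$

**BCGD method.** Start from $X^0\in\operatorname{dom}F$ and fix $\beta,\sigma\in(0,1)$. For $k=0,1,\dots$:

**Step 1.** Select a nonempty block $\mathcal J^k\subseteq\mathcal N$ and a self-adjoint positive definite mapping $\mathcal H^k$.

**Step 2.** Let $D^k$ minimize $\ell^k(D)+\frac12\langle D,\mathcal H^k(D)\rangle$ over all $D$ supported on $\mathcal J^k$. Put $\Delta^k:=\ell^k(D^k)$.

**Step 3 (Armijo rule).** Select $\alpha^k_{\rm init}>0$ with $X^k+\alpha^k_{\rm init}D^k\in\operatorname{dom}f$. Set $X^{k+1}:=X^k+\alpha^kD^k$, where $\alpha^k$ is the largest $a\in\{\alpha^k_{\rm init}\beta^j\}_{j\ge0}$ with

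$$F(X^k+aD^k)\le F(X^k)+\sigma a\Delta^k.\tag{5}$$

We assume throughout that

$$\inf_k\alpha^k_{\rm init}>0,\qquad \bar\alpha:=\sup_k\alpha^k<\infty.\tag{6}$$

**Gauss-Seidel rule.** The iterations are divided into consecutive finite *cycles*. Let $\mathcal T\ni0$ be the set of their starting times, and let $\tau(k)$ be the successor of $k$ in $\mathcal T$. We require that every index pair lie in at least one and at most $\nu$ of the blocks of each cycle. In particular, a cycle has at most $\nu|\mathcal N|$ iterations. For $k\in\mathcal T$, the sets

$$\mathcal I^i:=\mathcal J^i\setminus(\mathcal J^k\cup\dots\cup\mathcal J^{i-1}),\qquad k\le i<\tau(k),$$

partition $\mathcal N$. We require that $P$ be separable over this partition:

$$P(X)=\sum_{i=k}^{\tau(k)-1}P_i(X_{\mathcal I^i}).\tag{7}$$

The restricted rule of [18] is the case $\nu=1$, in which $\mathcal I^i=\mathcal J^i$. Their general rule, under which any $T$ consecutive blocks cover $\mathcal N$, is included with $\nu\le T$. Condition (7) holds if $P$ splits as a sum over $\mathcal J^i$ and its complement for each $i$. Indeed, freezing the entries outside a block at a point of $\operatorname{dom}P$ shows that each summand splits again along any other block.

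Let $\mathcal X^0:=\{X\mid F(X)\le F(X^0)\}$, and let $\mathcal X^0_\varrho$ be the set of points of $\operatorname{dom}P$ of the form $X+Y$ with $X\in\mathcal X^0$ and $\|Y\|\le\varrho$. The following assumptions are those of [18].

**Assumption 1** *For some $\varrho>0$ and $L\ge0$, we have $\mathcal X^0_\varrho\subseteq\operatorname{dom}f$, and $\nabla f$ is $L$-Lipschitz on $\mathcal X^0_\varrho$.*

**Assumption 2** *The eigenvalues of every $\mathcal H^k$ lie in $[\underline\lambda,\bar\lambda]$, where $0<\underline\lambda\le\bar\lambda<\infty$.*

**Assumption 3** *The set $\mathcal X^0$ is bounded.*

Under Assumption 1, $\mathcal X^0$ is closed. Indeed, a limit of points of $\mathcal X^0$ lies in $\operatorname{dom}P$, because $f$ has an affine minorant and $P$ is lsc. The limit therefore lies in $\mathcal X^0_\varrho\subseteq\operatorname{dom}f$, where $F$ is lsc. Hence Assumptions 1 and 3 imply $\bar{\mathcal X}\ne\emptyset$.

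The first lemma collects the standard facts about one iteration.

**Lemma 2.1** *Under Assumption 2 and (6), the following results hold.*

**(a)** *We have $-\Delta^k\ge\underline\lambda\|D^k\|^2$, the Armijo rule terminates, and*

$$F(X^k)-F(X^{k+1})\ \ge\ \sigma\alpha^k|\Delta^k|\ \ge\ \frac{\sigma\underline\lambda}{\bar\alpha}\|X^{k+1}-X^k\|^2.\tag{8}$$

**(b)** *If Assumption 1 holds and $\inf F>-\infty$, then for all $k$,*

$$\alpha^k\ge\underline\alpha:=\min\Big\{\inf_j\alpha^j_{\rm init},\ \beta\min\Big\{1,\frac{2\underline\lambda(1-\sigma)}L,\frac{\varrho}{\sup_j\|D^j\|}\Big\}\Big\}>0.$$

**Proof.** (a) Put $q=\langle D^k,\mathcal H^k(D^k)\rangle$. Comparing $D^k$ with $sD^k$ in Step 2, for $0<s<1$, gives $\Delta^k+q/2\le s\Delta^k+s^2q/2$. Dividing by $1-s$ and letting $s\uparrow1$ gives $\Delta^k\le-q\le-\underline\lambda\|D^k\|^2$.

For $a\in(0,1]$ with $X^k+aD^k\in\operatorname{dom}f$, the convexity of $P$ gives

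$$F(X^k+aD^k)-F(X^k)\le a\Delta^k+\int_0^a\langle\nabla f(X^k+uD^k)-G^k,D^k\rangle\,du.\tag{9}$$

The integral is $o(a)$, so (5) holds for small $a$. Then (8) follows from (5).

(b) Let $a\le\min\{1,2\underline\lambda(1-\sigma)/L,\varrho/\|D^k\|\}$. The segment in (9) lies in $\mathcal X^0_\varrho$, so the integral is at most $La^2\|D^k\|^2/2\le(1-\sigma)a|\Delta^k|$, and (5) holds. Since either $\alpha^k=\alpha^k_{\rm init}$ or $\alpha^k/\beta$ was rejected, we get $\alpha^k\ge\underline\alpha$. More precisely, $\alpha^k\ge\min\{c,\beta\varrho/\|D^k\|\}$ for a constant $c>0$. As $\sigma\underline\lambda\alpha^k\|D^k\|^2\le F(X^0)-\inf F$, the norms $\|D^k\|$ are bounded, so $\underline\alpha>0$. ∎

Under the hypotheses of Lemma 2.1(b), let $L_i\le L$ be a Lipschitz constant of $\Pi_{\mathcal I^i}\nabla f$ on $\mathcal X^0$. Define $M$ and $C_1$ as follows, where $C_0$ is any number satisfying the stated inequality:

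$$M:=\sup_{k\in\mathcal T}\sum_{i=k}^{\tau(k)-1}L_i^2,\qquad C_0\ge\frac1{\underline\alpha}+\frac{\nu\bar\alpha M}{2\underline\lambda\bar\lambda},\qquad C_1:=\frac{2C_0}\sigma.\tag{10}$$

We write $e^k:=F(X^k)-\inf F$ and, for $k\in\mathcal T$, $\delta^k:=F(X^k)-F(X^{\tau(k)})$. The next lemma is the comparison on which all our results rest.

**Lemma 2.2** *Suppose Assumption 2, (6), and the Gauss-Seidel rule with (7) hold. For every $k\in\mathcal T$ and every $Y$,*

$$-\ell^k(Y)\le\bar\lambda\|Y\|^2+E^k,\qquad E^k:=\sum_{i=k}^{\tau(k)-1}\Big(|\Delta^i|+\frac{\|\Pi_{\mathcal I^i}(G^i-G^k)\|^2}{2\bar\lambda}\Big).\tag{11}$$

*If also Assumption 1 holds and $\bar{\mathcal X}\neq\emptyset$, then $E^k\le C_1\delta^k/2$, and*

$$2s\,e^k\le C_1\delta^k+2\bar\lambda s^2\operatorname{dist}(X^k,\bar{\mathcal X})^2\qquad\forall s\in[0,1].\tag{12}$$

**Proof.** All sums run over the cycle. The piece $Y_i:=\Pi_{\mathcal I^i}(Y)$ is a competitor in Step 2 of iteration $i$, so $\Delta^i\le\ell^i(Y_i)+\bar\lambda\|Y_i\|^2/2$. Since $X^i$ and $X^k$ agree on $\mathcal I^i$, summing and using (7) gives

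$$\sum_i\Delta^i\le\ell^k(Y)+\sum_i\langle G^i-G^k,Y_i\rangle+\frac{\bar\lambda}2\|Y\|^2.$$

Applying $xy\le x^2/(2\bar\lambda)+\bar\lambda y^2/2$ to each inner product gives (11).

By Lemma 2.1, $\sum_i|\Delta^i|\le\delta^k/(\sigma\underline\alpha)$. Each entry changes at most $\nu$ times in the cycle, so (8) gives

$$\|X^i-X^k\|^2\le\nu\sum_j\|X^{j+1}-X^j\|^2\le\frac{\nu\bar\alpha}{\sigma\underline\lambda}\,\delta^k,\qquad k\le i\le\tau(k).\tag{13}$$

Hence $E^k\le C_0\delta^k/\sigma=C_1\delta^k/2$. Finally, take $Y=s(X^*-X^k)$ with $X^*\in\bar{\mathcal X}$. By (4) and the convexity of $F$, $-\ell^k(Y)\ge se^k$. Taking the infimum over $X^*$ in (11) gives (12). ∎

## 3 Global Convergence and Asymptotic Convergence Rate

In this section, we recover the convergence statements [18, Theorems 3.1(c) and 3.2(b)]. They are not used in Section 4. The first needs no Lipschitz assumption.

**Theorem 3.1** *Under Assumption 2, (6), and the Gauss-Seidel rule with (7), every cluster point $\bar X\in\operatorname{dom}f$ of $\{X^k\}$ minimizes $F$.*

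The condition $\bar X\in\operatorname{dom}f$ is implicit in [18]. It is automatic if $f$ is lsc or Assumption 1 holds.

**Proof.** Since $F$ is lsc at $\bar X$, we have $F(X^k)\ge F(\bar X)>-\infty$. By (8), $\alpha^k\Delta^k\to0$ and $X^{k+1}-X^k\to0$. Cycles have bounded length, so there is a sequence of cycles all of whose iterates $X^i$ tend to $\bar X$.

Along these cycles, $\Delta^i\to0$. Otherwise, $|\Delta^i|$ is bounded away from zero on a subsequence, on which $\alpha^i\to0$. Then $a=\alpha^i/\beta\le1$ is eventually a rejected stepsize, and $aD^i\to0$. By (9) and the continuity of $\nabla f$ at $\bar X$,

$$(1-\sigma)|\Delta^i|\le o(1)\|D^i\|\le o(1)\sqrt{|\Delta^i|/\underline\lambda},$$

which is a contradiction.

Thus $E^k\to0$ along these cycles. By (4) and (11), $F(\bar X)\le F(Z)+\bar\lambda\|Z-\bar X\|^2$ for all $Z$. Replacing $Z$ by $\bar X+s(Z-\bar X)$, using convexity, and letting $s\downarrow0$ gives $F(\bar X)\le F(Z)$. ∎

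For the rate, let $R(X)$ be the direction of Step 2 at $X$ with $\mathcal J=\mathcal N$ and $\mathcal H$ the identity. We use the error bound of [18], but only on $\mathcal X^0$.

**Assumption 4** *$\bar{\mathcal X}\ne\emptyset$, and there are $\kappa,\bar\epsilon>0$ such that $\operatorname{dist}(X,\bar{\mathcal X})\le\kappa\|R(X)\|$ whenever $X\in\mathcal X^0$ and $\|R(X)\|\le\bar\epsilon$.*

**Theorem 3.2** *Under Assumptions 1, 2, and 4, (6), and the Gauss-Seidel rule with (7), $\{F(X^k)\}_{\mathcal T}$ converges at least Q-linearly to $\min F$, and $\{X^k\}_{\mathcal T}$ converges at least R-linearly to a minimizer.*

**Proof.** Let $R=R(X^k)$. As in Lemma 2.1(a), $\ell^k(R)\le-\|R\|^2$. Taking $Y=sR$ with $s=1/(1+2\bar\lambda)$ in (11) gives $s\|R\|^2\le s\|R\|^2/2+C_1\delta^k/2$, that is,

$$\|R\|^2\le(1+2\bar\lambda)C_1\delta^k.$$

Since $\delta^k\to0$, the error bound applies for all large $k\in\mathcal T$. Then (12) with $s=1$ gives $e^k\le c\,\delta^k$ for a constant $c>1$, so $e^{\tau(k)}\le(1-1/c)e^k$. By (13) and $\delta^k\le e^k$, the norms $\|X^{\tau(k)}-X^k\|$ are bounded by a convergent geometric sequence. The limit of $\{X^k\}_{\mathcal T}$ is a minimizer, because $\mathcal X^0$ is closed and $F$ is lsc on it. ∎

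## 4 Iteration Complexity

In this section, we prove the main theorem. Let $t_k$ be the number of cycles completed in the first $k$ iterations, and put

$$r^0:=\sup_{X\in\mathcal X^0}\operatorname{dist}(X,\bar{\mathcal X}),\qquad C_2:=\sqrt{2\bar\lambda C_1}\;r^0.$$

**Theorem 4.1** *Suppose Assumptions 1, 2, and 3, (6), and the Gauss-Seidel rule with (7) hold. Let $C_1$ be given by (10), and let $0<\epsilon<e^0$. Then $e^k\le\epsilon$ whenever*

$$t_k\ \ge\ C_1\ln\frac{e^0}\epsilon+\frac{C_2^2}\epsilon.\tag{14}$$

*Moreover, the following results hold.*

**(a)** *Every cycle with $\sqrt{\delta^j}\ge C_2/C_1$ satisfies $e^{\tau(j)}\le(1-1/C_1)e^j$.*

**(b)** *If $\sqrt{\delta^0}\le C_2/C_1$, or more generally if $\epsilon\ln(e^0/\epsilon)\le3C_2^2/C_1$, then $t_k\ge4C_2^2/\epsilon$ implies $e^k\le\epsilon$.*

**Proof.** Suppose $e^k>\epsilon$, and put $b:=2\bar\lambda(r^0)^2=C_2^2/C_1$. Consider one of the first $t_k$ cycles, with initial gap $e$ and decrease $\delta$. Take $s=e/(e+b)$ in (12). Since $bs\le e$, we get $C_1\delta\ge2se-bs^2\ge se=e^2/(e+b)$. Therefore

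$$1\le\delta\Big(\frac{C_1}e+\frac{C_2^2}{e^2}\Big)\le\int_{e-\delta}^{e}\Big(\frac{C_1}u+\frac{C_2^2}{u^2}\Big)du.$$

The intervals of integration for these cycles are adjacent and lie in $(\epsilon,e^0]$. Summing gives $t_k<C_1\ln(e^0/\epsilon)+C_2^2/\epsilon$, which proves the first assertion.

For the remaining assertions, (12) with $s=1$ gives $2e^j\le C_1\delta^j+b$. In (a) we have $b\le C_1\delta^j$, so $e^j\le C_1\delta^j$. In (b), the first condition gives $e^0\le b$, and this implies the second condition. Under the second condition, the right side of (14) is at most $4C_2^2/\epsilon$. ∎

**Remark 1** Theorem 4.1 of [18] concerns $\nu=1$. It uses the same $\underline\alpha$ and $r^0$, the same formulas for $C_1$ and $C_2$, and $C_0=1/\underline\alpha+\bar\alpha M/\underline\lambda^2$, except that $L_i$ is printed in place of $L_i^2$ in $M$. It asserts that $\ln(e^0/\epsilon)/\ln(1-\frac1{2C_1})^{-1}$ cycles suffice if every cycle has $\sqrt{\delta^j}\ge C_2/C_1$, and that $4C_2^2/\epsilon$ cycles suffice otherwise.

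The proof there squares a Lipschitz inequality without squaring $L_i$. It also treats only the runs in which all cycles fall on the same side of the threshold $C_2/C_1$. With the square restored, their $C_0$ satisfies (10). Parts (a) and (b) then give their two bounds for those runs, and (14) covers every run. Their printed $C_0$ also satisfies (10) when all $L_i\le2\bar\lambda/\underline\lambda$. We do not need their hypothesis that $X^k+\min\{\alpha^k_{\rm init},\alpha^k/\beta\}D^k\in\mathcal X^0_\varrho$.

**Remark 2** Both corrections are necessary. In the two examples below, $\sigma=\beta=\frac12$ and the initial stepsize is always accepted. All hypotheses of [18, Theorem 4.1] hold, and its second alternative applies because $\delta^j\to0$ and $C_2>0$.

*The logarithmic term.* Let $f=0$ on $\Re$, and let $P(x)=\gamma x$ on $[0,1]$ and $+\infty$ elsewhere, with $\gamma\ge1$. Take $x^0=1$, $\mathcal H^k=1$, $\alpha^k_{\rm init}=\frac12$, $L=\varrho=1$, and $L_i=0$. Then $D^k=-x^k$ and $e^k=\gamma2^{-k}$. The constants of [18] are $C_1=8$ and $C_2^2=16$, so the printed bound gives $e^{64}\le1$. This is false for $\gamma>2^{64}$.

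*The square.* We rescale the example of Sun and Ye [14]. On $\Re^p$, let $P=0$ and $f(x)=\frac p2x^TAx$, where $A=\mu I+(1-\mu)\mathbf 1\mathbf 1^T$ and $0<\mu<1$. Use single coordinates in cyclic order, $\mathcal H^k=pI$, $\alpha^k_{\rm init}=1$, $L=p^2$, and large $\varrho$. Then $\underline\alpha=1/(2p)$, $L_i\le p^2$, and $(r^0)^2=2e^0/(p\mu)$. The printed constants satisfy $C_1\le12p$ and $C_2^2\le48pe^0/\mu$. Even the sum of the two printed bounds would thus imply that $t=\lceil500p/\mu\rceil$ cycles halve $f$ from every starting point.

Each update is $x_j\leftarrow-(1-\mu)\sum_{l\ne j}x_l$. So a cycle multiplies $(1,z,\dots,z^{p-1})$ by $z^p$ whenever $z^{p-1}+(1-\mu)(1+z+\dots+z^{p-2})=0$. As $\mu\downarrow0$, one root $z$ tends to $\exp(2\pi\mathrm i/p)$. Multiplying the equation by $z-1$ gives $z^p=1-\mu(1-z^{p-1})$. Hence

$$|z^p|^{2t}\to\exp\big(-1000\,p\,(1-\cos(2\pi/p))\big),$$

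and this limit exceeds $\frac12$ for large $p$. For such $p$ and small $\mu$, the real or the imaginary part of the eigenvector is a starting point from which $f$ is not halved.

## 5 Regularized Log-likelihood Problem: Covariance Selection

In this section, $f(X)=-\ln\det X+\langle Q,X\rangle$ on the positive definite matrices in $\mathcal S^n$, with $Q\succeq0$. Problem (1) has $Q=S$ and problem (2) has $Q=0$. In both, $P$ contains the constraints and is separable over the entries.

**Assumption 5** *There are $0<\underline\zeta\le\bar\zeta$ such that $\underline\zeta I\preceq X\preceq\bar\zeta I$ for all $X\in\mathcal X^0$.*

As observed in [18], this holds for (1) and (2). In both problems, $P(X)\ge\varpi\operatorname{tr}X-c$ for some $\varpi>0$ and $c\ge0$; for (2), this is because the diagonal is bounded on $\operatorname{dom}P$. Hence

$$F(X)\ge\sum_j\big(\varpi\lambda_j(X)-\ln\lambda_j(X)\big)-c.$$

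The function $\varpi u-\ln u$ is bounded below and tends to $\infty$ as $u\downarrow0$ or $u\to\infty$. So the eigenvalues of points of $\mathcal X^0$ lie in a compact subinterval of $(0,\infty)$.

**Theorem 5.1** *Suppose Assumptions 2 and 5, (6), and the Gauss-Seidel rule with (7) hold. Then $F$ has a unique minimizer $X^*$, and the following results hold.*

**(a)** *For all $k\in\mathcal T$,*

$$e^{\tau(k)}\le\Big(1-\frac1{C_1(1+4\bar\lambda\bar\zeta^2)}\Big)e^k,\qquad\|X^k-X^*\|^2\le2\bar\zeta^2e^k.$$

**(b)** *For any $\omega\in(0,1)$, Theorem 4.1 applies with $\varrho=\omega\underline\zeta$, $L=((1-\omega)\underline\zeta)^{-2}$, $L_i=\underline\zeta^{-2}$, and $(r^0)^2\le n\bar\zeta^2$.*

**Proof.** Every point of $\mathcal X^0_\varrho$ satisfies $X\succeq(1-\omega)\underline\zeta I$. The identity $X^{-1}-Z^{-1}=X^{-1}(Z-X)Z^{-1}$ gives the stated $L$ and $L_i$. Assumption 3 and the bound on $r^0$ follow from Assumption 5. This proves (b) and the existence of $X^*$.

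On the convex set $\mathcal X^0$, the Hessian of $f$ satisfies $\langle Y,X^{-1}YX^{-1}\rangle\ge\|Y\|^2/\bar\zeta^2$. So $X^*$ is unique and $\|X^k-X^*\|^2\le2\bar\zeta^2e^k$. Inserting this in (12) with $s=1/(1+4\bar\lambda\bar\zeta^2)$ gives $se^k\le C_1\delta^k$, which proves (a). ∎

We now make the parameter choices of [18, Section 5]. The blocks are the $n$ row-and-column pairs, or the disjoint parts of them used there, in cyclic order. Thus a cycle has $n$ iterations and $\nu\le2$. Let $L_p$ be a Lipschitz constant of $P$ on $\operatorname{dom}P$. Take $\mathcal H^k$ to be the identity, $\omega=\frac12$, and

$$\alpha^k_{\rm init}=a:=\min\{1,\underline\zeta/(4\Gamma)\},\qquad\Gamma:=\|Q\|+\sqrt2/\underline\zeta+L_p.$$

**Corollary 5.1** *For (1) or (2) with these choices, let $\theta:=1+n/\underline\zeta^2+(\|Q\|+L_p)/\underline\zeta$ and $0<\epsilon\le e^0/2$. The number of iterations needed to reach $e^k\le\epsilon$ is bounded by each of*

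$$O\Big(n\theta\ln\frac{e^0}\epsilon+\frac{n^2\theta\bar\zeta^2}\epsilon\Big)\qquad\text{and}\qquad O\Big(n\theta(1+\bar\zeta^2)\ln\frac{e^0}\epsilon\Big),$$

*with implied constants depending only on $\sigma$ and $\beta$. If $\underline\zeta$, $\bar\zeta$, and bounds on $|S_{ij}|$ and $\rho_{ij}$ are held fixed, then these bounds are $O(n^3/\epsilon)$ and $O(n^2\ln(n/\epsilon+2))$, respectively.*

**Proof.** One row and column of $(X^k)^{-1}$ together have norm at most $\sqrt2/\underline\zeta$. So $\|D^k\|^2\le-\Delta^k\le\Gamma\|D^k\|$, which gives $\|D^k\|\le\Gamma$. In particular, $X^k+aD^k\succ0$. Since $a\le\underline\zeta^2/2$, we have $\underline\alpha\ge\beta(1-\sigma)a$ and $\bar\alpha M\le n/\underline\zeta^2$. Thus we may take $C_1=O(\theta)$, and Theorem 5.1 gives both bounds.

For (2), $\|Q\|=L_p=0$. For (1), $\|Q\|+L_p\le n(\max|S_{ij}|+\max\rho_{ij})$. So $\theta=O(n)$ when the stated quantities are fixed. It remains to show that $e^0=O(n)$, since $\ln(e^0/\epsilon)\le e^0/\epsilon$.

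For (2), $e^0\le n\ln(\bar\zeta/\underline\zeta)$. For (1), $e^0\le n\ln(\bar\zeta/\underline\zeta)+c$, where $c=\langle S,X^0\rangle+P(X^0)>0$. The function $u\mapsto F(uX^0)$ is minimized at $u=n/c$. Hence $(n/c)X^0\in\mathcal X^0$, which gives $c\le n\bar\zeta/\underline\zeta$. ∎

With the $O(n^2)$ implementation of an iteration in [18, Section 6], the first bound is the $O(n^5/\epsilon)$ operation count of that paper. As there, $\underline\zeta$ and $\bar\zeta$ depend on the data and on $X^0$, and they may deteriorate as $n$ grows.

## 6 Conclusions

We have proved the complexity bound of Yun, Tseng, and Toh, with two necessary corrections, by testing the subproblems of a cycle against the pieces of one displacement. A displacement toward a minimizer gives the complexity bound. A displacement along the proximal gradient direction gives linear convergence under the error bound.

The change of the gradient within a cycle enters only through the term $E^k$ in (11). Can the sharper estimates of this change in [3, 13] be combined with (11) to reduce the dependence on $n$ for covariance selection?

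## References

[1] Beck, A., First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

[2] Beck, A. and Tetruashvili, L., On the convergence of block coordinate descent type methods, SIAM J. Optim. 23 (2013), 2037–2060.

[3] Cheung, Y. K. and Cole, R., A unified approach to analyzing asynchronous coordinate descent and tatonnement, arXiv:1612.09171.

[4] D'Aspremont, A., Banerjee, O., and El Ghaoui, L., First-order methods for sparse covariance selection, SIAM J. Matrix Anal. Appl. 30 (2008), 56–66.

[5] Friedman, J., Hastie, T., and Tibshirani, R., Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008), 432–441.

[6] Hong, M., Wang, X., Razaviyayn, M., and Luo, Z.-Q., Iteration complexity analysis of block coordinate descent methods, Math. Program. 163 (2017), 85–114.

[7] Hua, X. and Yamashita, N., Iteration complexity of a block coordinate gradient descent method for convex optimization, SIAM J. Optim. 25 (2015), 1298–1313.

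[8] Lee, C.-P. and Wright, S. J., Inexact successive quadratic approximation for regularized optimization, Comput. Optim. Appl. 72 (2019), 641–674.

[9] Lee, J. and Yun, S., Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth, arXiv:2612.43460.

[10] Li, X., Zhao, T., Arora, R., Liu, H., and Hong, M., On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization, J. Mach. Learn. Res. 18 (2018), 1–24.

[11] Maia, L., Gutman, D. H., and Hughes, R. C., The inexact cyclic block proximal gradient method and properties of inexact proximal maps, arXiv:2201.00896.

[12] Nesterov, Y., Gradient methods for minimizing composite functions, Math. Program. 140 (2013), 125–161.

[13] Sun, R. and Hong, M., Improved iteration complexity bounds of cyclic block coordinate descent for convex problems, Advances in Neural Information Processing Systems 28, 2015.

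[14] Sun, R. and Ye, Y., Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. 185 (2021), 487–520.

[15] Tseng, P. and Yun, S., A coordinate gradient descent method for nonsmooth separable minimization, Math. Program. 117 (2009), 387–423.

[16] Tseng, P. and Yun, S., Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, J. Optim. Theory Appl. 140 (2009), 513–535.

[17] Yun, S., On the iteration complexity of cyclic coordinate gradient descent methods, SIAM J. Optim. 24 (2014), 1567–1580.

[18] Yun, S., Tseng, P., and Toh, K.-C., A block coordinate gradient descent method for regularized convex separable optimization and covariance selection, manuscript of March 29, 2010. Our theorem numbers and corrections refer to this version.
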